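# Distributed Feature Screening on Heterogeneous Segments: The Minimax Cost of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed screening by averaged local U-statistics requires the data segments to share one distribution. We determine what screening costs when each of $m$ segments has its own arbitrary distribution and the target is the correlation in the pooled population. Features and response are scalars in $[0,1]$ recorded with $L\ge\log_2N$ bits, where $N=mn$ is the total sample size. Suppose that each machine uploads $K\ge CL^3$ bits and downloads $D$ bits per feature on average, and put $\bar D=\max(D,1)$. Up to a power of $L$, the minimax squared error is
$$\frac1N+\frac1{mK\bar D\max(K,\bar D)^{2r-1}}+\frac1{m^2K^{2r+1}},$$
where $r=1$ for every nonconstant rank U-statistic of fixed degree and $r=2$ for squared distance covariance. A two-round procedure attains this rate and has the sure screening property. The lower bound allows any number of rounds. For rank statistics, centralized accuracy thus costs about $n^{1/2}$ bits per feature and segment in one round, $n^{1/3}$ with interaction, and $1+(n/m)^{1/3}$ when downloads are free. For Kendall's $\tau$, and without a sparsity assumption, the same costs apply to the screening decisions themselves.

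*Key words*: Feature screening; Heterogeneous data; Communication complexity; Rank statistics; Minimax risk.

## 1. Introduction

Marginal screening ranks a large number of features by their correlation with a response and discards the weak ones. Fan and Lv (2008) used Pearson correlation for this purpose. Li, Peng, Zhang and Zhu (2012) used Kendall's $\tau$, Zhu et al. (2011) introduced the SIRS measure, and Li, Zhong and Zhu (2012) used distance correlation.

For data stored on $m$ machines, Li, Li, Xia and Xu (2020) proposed aggregated correlation screening (ACS). A correlation measure is written as a function of a few component parameters, and each component is estimated by an average of local U-statistics. A few numbers per feature, sent once, then reproduce the centralized convergence bound. The analysis assumes identically distributed segments. The authors point out that this is unrealistic for data collected at different sites, and they leave that case open.

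The difficulty is not merely one of unequal precision. If cases are stored at some sites and controls at the others, every local Kendall correlation is zero, whatever the pooled correlation is. No choice of weights repairs this. The information lies in comparisons between rows on different machines, and it is not obvious how much communication these comparisons need.

We answer this question up to logarithmic factors. We propose a two-round procedure that approximates the centralized statistic for every data set and every partition. We then prove that no protocol does substantially better, for any split of the budget between uploads and downloads. The answer is the same for all nonconstant rank statistics, including Kendall's $\tau$, Spearman's $\rho$ and Hoeffding's $D$. Distance covariance is cheaper by a polynomial factor. The lower bounds are worst-case over the segment distributions and place no sparsity constraint on the features.

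Several lines of work are related.

- Chen and Peng (2021) study distributed U-statistics under homogeneous sampling, and Vogel et al. (2019) study repartitioning of the data. Qin et al. (2025) treat screening under label shift, a structured form of heterogeneity.
- Unbiased local summaries with a $\sqrt m$ saving are known for quantiles and range counts (Huang et al., 2011; Huang and Yi, 2017). Our one-round upper bound for rank statistics is the rate that such summaries suggest.
- The closest work is Gopalan et al. (2025), in which two parties estimate a bilinear expectation. They introduce a two-way debiasing protocol, show that the greater-than function costs about $\varepsilon^{-2/3}$ bits at accuracy $\varepsilon$, and treat other kernels on the line. Our correction step is a version of their idea, and we claim no novelty for those two-party problems.

To our knowledge, the dependence on $m$, the upload–download trade-off and the universality over rank statistics are new. Our hard instances draw on the Gap-Hamming problem (Chakrabarti and Regev, 2012) and on asymmetric communication (Miltersen et al., 1998). Information is counted as in Bar-Yossef et al. (2004).

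Section 2 describes the problem and the procedure. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Feature screening with heterogeneous segments

Let $U=2^L\ge N$ and $\mathbb G=\{0,1/U,\dots,1\}$. Machine $l$ holds $n_l\ge1$ independent rows $(Y,X_1,\dots,X_p)$ from an arbitrary law $F_l$ on $\mathbb G^{p+1}$. The segments are independent, and their sizes are known and sum to $N$. For rank statistics, any ordered $L$-bit format can be identified with a subset of $\mathbb G$. Let $\bar F_j$ be the law of $(X_j,Y)$ under the pooled population $\sum_l(n_l/N)F_l$.

Fix a bounded symmetric kernel $h$ of degree $k\ge2$ on $[0,1]^2$. For signed measures write
$$h(\nu_1,\dots,\nu_k)=\int h\,d\nu_1\cdots d\nu_k,\qquad \theta(\nu)=h(\nu,\dots,\nu).$$
The target is $\theta_j=\theta(\bar F_j)$. The centralized estimator $\hat\theta_j$ is $\theta$ evaluated at the pooled empirical law of $(X_j,Y)$.

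A *protocol* connects each machine to a server, which reports the result. It may use any number of rounds, unlimited computation, and public and private coins. On each link, the earlier bits on that link and the public coins determine who sends next and when the exchange ends. Thus silence carries no information.

A protocol has *budget* $(K,D)$ if, for all $F_1,\dots,F_m$, the expected total upload is at most $mpK$ bits and the expected total download is at most $mpD$ bits. A broadcast is counted once per recipient. One-round protocols have $D=0$. The minimax risk is
$$\mathcal R(K,D)=\inf_{\text{protocols}}\ \sup_{F_1,\dots,F_m}\ \frac1p\sum_{j=1}^pE(\tilde\theta_j-\theta_j)^2 .$$

### 2.2 Pooled correlation screening

We use the hierarchical hat basis (see Bungartz and Griebel, 2004). On $\mathbb G$, level $0$ consists of $1-x$ and $x$, with dual measures $\delta_0$ and $\delta_1$. Level $i\in\{1,\dots,L\}$ has one hat of height one on each dyadic interval of length $2^{1-i}$. Its dual measure is $\delta_{\rm mid}-(\delta_{\rm left}+\delta_{\rm right})/2$.

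Tensor products give functions $\Lambda_\lambda\ge0$ and duals $\Delta_\lambda$ on $\mathbb G^2$. They are arranged in $(L+1)^2$ levels $(i_1,i_2)$, and we write $|\lambda|=i_1+i_2$. A level has at most $4\cdot2^{|\lambda|}$ members, whose hats sum to at most one. The total variation norms satisfy $\|\Delta_\lambda\|\le4$. Every measure $\nu$ on $\mathbb G^2$ has the expansion
$$\nu=\sum_\lambda c_\lambda(\nu)\Delta_\lambda,\qquad c_\lambda(\nu)=\int\Lambda_\lambda\,d\nu .$$

Fix a feature. Let $P_l$ put mass $1/N$ on each pair $(X_j,Y)$ in segment $l$, and let $P=\sum_lP_l$. *Rounding at step $\delta$* replaces a number by one of the two neighbouring multiples of $\delta$, at random and without bias. All roundings are independent. Choose integers $1\le s\le U$ and $0\le t\le U$.

1. Each machine sends $c_\lambda(P_l)$ exactly when $2^{|\lambda|}\le s$. It rounds the other coefficients at step $1/(ms)$ and sends those that are nonzero. The server adds the messages and obtains a signed measure, called an *upload sketch*. This is done $2k-1$ times. Denote the first $k$ sketches by $\hat P^{(1)},\dots,\hat P^{(k)}$.

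2. In each of the other $k-1$ sketches, the server rounds the coefficients with $2^{|\lambda|}>t$ at step $1/t$. It broadcasts the resulting *download sketches* $\check P^{(2)},\dots,\check P^{(k)}$.

3. Machine $l$ returns $h(P_l,\check P^{(2)},\dots,\check P^{(k)})$, rounded at step $U^{-4}$.

4. Using the sum of these replies for the term in $P$, the server computes
$$\tilde\theta_j=h(\hat P^{(1)},\dots,\hat P^{(k)})+\sum_{i=1}^kh(P-\hat P^{(i)},\check P^{(2)},\dots,\check P^{(k)}).\tag{2.1}$$

When $t=0$, steps 2 and 3 and the sum in (2.1) are omitted, so the procedure has one round.

Now suppose, as in ACS, that the screening index is $\omega_j=g(\theta_{j,1},\dots,\theta_{j,J})$. We estimate each component by the median of $R$ independent runs of (2.1) and substitute the medians in $g$ to obtain $\tilde\omega_j$. Given $\gamma>0$, we retain
$$\widetilde{\mathcal M}=\{j:\tilde\omega_j\ge3\gamma/2\}.$$
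We call this pooled correlation screening (PCS).

### 2.3 Examples

**Rank statistics.** A *rank kernel* depends only on the signs of the differences $x_i-x_{i'}$ and $y_i-y_{i'}$. We call it *nonconstant* if it is not constant on configurations without ties. An example is Kendall's
$$\tau=E\,\mathrm{sgn}(X-X')\,\mathrm{sgn}(Y-Y').$$
Spearman's $\rho$, Hoeffding's $D$, the Blum–Kiefer–Rosenblatt coefficient and the Bergsma–Dassios $\tau^*$ are further examples, under any rank-based convention for ties.

**Distance covariance.** Squared distance covariance has as its kernel the symmetrization of
$$|x_1-x_2|\,\big(|y_1-y_2|+|y_3-y_4|-2|y_1-y_3|\big).\tag{2.2}$$
Squared distance correlation is a Lipschitz function of this parameter and the two squared distance variances, provided that the latter are bounded away from zero.

## 3. Theoretical Analysis

Let $r\in\{1,2\}$, $\kappa_1(x)=\mathrm{sgn}(x)$ and $\kappa_2(x)=|x|$. We use two conditions.

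**C1.** There is a constant $C_h$ such that, for every level $(i_1,i_2)$ and all $z_2,\dots,z_k$,
$$\sum_{\lambda\text{ in level }(i_1,i_2)}|h(\Delta_\lambda,\delta_{z_2},\dots,\delta_{z_k})|\le C_h2^{-(r-1)(i_1+i_2)}.$$

**C2.** There are a dyadic interval $I$, dyadic numbers $y,y'$, a law $Q$ on finitely many dyadic points, a constant $c_1\ne0$ and functions $\phi,\psi$ such that, for distinct $x,x'\in I$,
$$h(\delta_{(x,y)},\delta_{(x',y')},Q,\dots,Q)=c_1\kappa_r(x-x')+\phi(x)+\psi(x').$$

Condition C1 says that the kernel is no rougher than a jump when $r=1$, or a kink when $r=2$. Condition C2 says that such a singularity is present. Below, $c$, $C$ and $N_0$ are positive constants that depend only on the kernels and on $g$.

**Proposition 1.** *Every nonconstant rank kernel satisfies C1 and C2 with $r=1$. Squared distance covariance satisfies both with $r=2$. The squared distance variances satisfy C1 with $r=2$.*

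For $K\ge1$ and $D\ge0$, put $\bar D=\max(D,1)$ and
$$V_r(K,D)=\frac1{mK\bar D\max(K,\bar D)^{2r-1}}+\frac1{m^2K^{2r+1}}.$$

**Proposition 2.** *Assume C1. For every data set and every partition, procedure (2.1) has budget $(CsL^3,CtL^3)$. Conditionally on the data it satisfies*
$$E\tilde\theta_j=\hat\theta_j,\qquad E(\tilde\theta_j-\hat\theta_j)^2\le CL^{4k}V_r(s,t).$$

This proposition uses no sampling assumption. It therefore also covers data that were sorted, or assigned to machines by an adversary. Our main result shows that its bound is essentially optimal.

**Theorem 1.** *Assume C1 and C2 with the same $r$. Let $m\ge2$, $n_l=n$ for all $l$, $N\ge N_0$ and $p\ge1$. For all $K\ge1$ and $D\ge0$,*
$$\mathcal R(K,D)\ge c\,\{N^{-1}+V_r(K,D)\}.$$
*If $K\ge CL^3$, then also*
$$\mathcal R(K,D)\le C\,\{N^{-1}+L^{4k+15}V_r(K,D)\}.$$
*The upper bound holds for unequal segment sizes as well.*

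Setting $V_r\asymp1/N$ gives the number of bits per feature and segment required for the centralized risk $O(1/N)$. Each entry below is necessary up to a constant and sufficient up to a power of $L$.

| Communication | Any nonconstant rank statistic | Squared distance covariance |
|---|---|---|
| One round | $n^{1/2}$ | $n^{1/4}$ |
| Interactive, both directions counted | $n^{1/3}$ | $n^{1/5}$ |
| Interactive, only uploads counted | $1+(n/m)^{1/3}$ | $1+(n/m)^{1/5}$ |

Three consequences follow.

- ACS cannot be adapted to arbitrary heterogeneity by a better choice of components. Any one-round scheme that sends a bounded number of $O(L)$-bit quantities per feature has risk at least $c/(mL^{2r})$.
- A second round gives a polynomial saving, while further rounds save at most a power of $L$.
- If $m\ge\sqrt N$ and downloads are free, uploads of size $L^{O(1)}$ suffice, however different the segments are.

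We next turn to the selected set.

**Theorem 2.** *Suppose that $g$ is Lipschitz and that its $J$ component kernels have degree at most $k$ and satisfy C1. Let $0<\delta<1/2$ and $R=\lceil8\log(2pJ/\delta)\rceil$. If*
$$\gamma^2\ge C\{N^{-1}\log(p/\delta)+L^{4k}V_r(s,t)\},$$
*then, with probability at least $1-\delta$,*
$$\{j:\omega_j\ge2\gamma\}\subseteq\widetilde{\mathcal M}\subseteq\{j:\omega_j>\gamma\}.$$
*The budget of PCS is $(CRsL^3,CRtL^3)$.*

One might hope that deciding which features to keep is cheaper than estimating their correlations. For Kendall's $\tau$ it is not.

**Theorem 3.** *Let $m\ge2$, $n_l=n$, $N\ge N_0$, $K\ge1$ and $\gamma\ge N^{-1/2}$. Suppose that a protocol with budget $(K,D)$ has the following property for all $F_1,\dots,F_m$ and each $j$. It retains feature $j$ with probability at least $2/3$ when $|\tau_j|\ge2\gamma$, and discards it with probability at least $2/3$ when $|\tau_j|\le\gamma$. Then*
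$$\gamma^2\ge c\,V_1(K,D).$$

Theorems 2 and 3 determine the communication cost of Kendall screening at every threshold above a constant multiple of $\sqrt{\log(2p)/N}$, up to powers of $L$ and $\log(2p)$.

## 4. Concluding Remarks

Identical distribution of the segments is what allows a few averaged components to suffice. Without it, rank statistics and distance covariance have a polynomial communication cost. The exponent is set by the singularity of the kernel, and two rounds attain it.

Some questions remain. The powers of $L$ have not been optimized. The lower bounds concern estimating or thresholding the pooled measure. They do not cover the easier task in which every irrelevant feature is promised to be exactly independent of the response, and we have not proved them under a sparsity constraint. It would also be useful to know how the cost falls when the differences between segments are bounded.

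## Appendix

**Proof of Proposition 1.** In one dimension, the absolute dual coefficients of the indicator of an interval sum to at most $2$ on each level. With its other arguments fixed, a rank kernel is a bounded combination of at most $(2k-1)^2$ products of such indicators. This gives C1 with $r=1$.

For $|x-x_0|$, the corresponding sum on level $i$ is at most $2^{-i}$, because only an interval containing $x_0$ in its interior contributes when $i\ge1$. A constant contributes only on level $0$. In each argument, (2.2) is a bounded sum of products of these functions, so C1 holds with $r=2$.

The distance variance kernels depend on one coordinate only. In each argument they are continuous and piecewise quadratic, with boundedly many pieces and bounded derivatives. On level $i$, boundedly many intervals contribute $O(2^{-i})$ and the others contribute $O(4^{-i})$ each. Hence C1 again holds with $r=2$.

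We now check C2. For (2.2), take $Q=\delta_{(0,0)}$ and $y=y'=1$. Four of the 24 permutations contribute $-2|x-x'|$, and each of the others involves at most one of $x,x'$. Thus $c_1=-1/3$.

For a nonconstant rank kernel, adjacent transpositions connect all orderings of the $x$-coordinates. So there is a configuration $z_1,\dots,z_k$ without ties in which exchanging two adjacent values $x_1,x_2$ changes $h$. Take its coordinates dyadic, with $x_1,x_2$ in a dyadic interval $I$ that contains no other $x_i$. For $Q=\sum_{i\ge3}\pi_i\delta_{z_i}$ and distinct $x,x'\in I$,
$$h(\delta_{(x,y_1)},\delta_{(x',y_2)},Q,\dots,Q)=c_0(\pi)+c_1(\pi)\,\mathrm{sgn}(x-x').$$
Here $c_1$ is a homogeneous polynomial in which $\pi_3\cdots\pi_k$ has a nonzero coefficient. It is therefore nonzero at some probability vector. When $k=2$, it is a nonzero constant. $\square$

**Proof of Proposition 2.** Rounding $x\ge0$ at step $\delta$ has variance at most $\min(\delta^2,\delta x)$. The result is nonzero with probability at most $x/\delta$.

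*Budget.* The coefficients $c_\lambda(P)$ sum to at most one on each level. So a level of an upload sketch has at most $4ms$ exact entries, or at most $ms$ nonzero rounded entries in expectation. A level of a download sketch has at most $4t$ entries in expectation. Each entry, including its index, takes $O(L)$ bits, since the exact values are multiples of $1/(NU^2)$. The reply in step 3 is bounded by a power of $U$ and also takes $O(L)$ bits. This proves the stated budget.

*Noise in the sketches.* For an array $v=(v_\lambda)$ put
$$A(v)=\max_\lambda v_\lambda4^{-(r-1)|\lambda|},\qquad B(v)=\sum_\lambda v_\lambda .$$
The coefficient errors of an upload sketch are independent and centered. Their variances $v_\lambda$ vanish when $2^{|\lambda|}\le s$. Otherwise they are at most $\min\{1/(ms^2),c_\lambda(P)/(ms)\}$. Hence
$$A(v)\le\frac1{ms^{2r}},\qquad B(v)\le\frac{CL^2}{ms}.$$
The coefficient errors of a download sketch are also independent and centered. Their variances are $v_\lambda+v'_\lambda$, where in the same way
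$$A(v')\le t^{-2r},\qquad B(v')\le CL^2/t .$$
All coefficients are nonnegative. Therefore each sketch $\nu$, and $P$ itself, satisfies $E\|\nu\|^2\le CL^4$.

*A bilinear bound.* Let $\mathcal E,\mathcal E'$ be errors of sketches, with variance arrays $e,e'$. Let each of $\nu_3,\dots,\nu_k$ be a sketch or $P$, and suppose that all these objects are independent. Then
$$E\,h(\mathcal E,\mathcal E',\nu_3,\dots,\nu_k)^2=\sum_{\lambda,\mu}e_\lambda e'_\mu\,E\,h(\Delta_\lambda,\Delta_\mu,\nu_3,\dots,\nu_k)^2 .$$
For fixed $\mu$, C1 bounds the sum of the last expectations over one level of $\lambda$ by $C4^{-(r-1)|\lambda|}L^{4(k-2)}$. The same holds with $\lambda$ and $\mu$ exchanged. The right side is thus at most
$$CL^{4k-6}\min\{A(e)B(e'),\,A(e')B(e)\}.\tag{A.1}$$
It is also additive in $e'$, so (A.1) may be applied to $v$ and $v'$ separately.

*The error of (2.1).* Put $\mathcal E_i=\hat P^{(i)}-P$. Telescoping and symmetry give
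$$h(\hat P^{(1)},\dots,\hat P^{(k)})-\theta(P)=\sum_ih(\mathcal E_i,\hat P^{(1)},\dots,\hat P^{(i-1)},P,\dots,P).\tag{A.2}$$
For $t=0$, each term is centered. By C1, its second moment is at most $CL^{4k-2}A(v)$, which proves the claim.

For $t\ge1$, subtract $h(\mathcal E_i,P,\dots,P)$ both from the $i$th term of (A.2) and from $h(\mathcal E_i,\check P^{(2)},\dots,\check P^{(k)})$. Telescope both differences again. This writes $\tilde\theta_j-\theta(P)$, apart from the rounding in step 3, as a sum of at most $2k^2$ centered terms of the form bounded in (A.1). Their total second moment is at most
$$CL^{4k}\Big\{\frac1{m^2s^{2r+1}}+\min\Big(\frac1{ms^{2r}t},\frac1{mst^{2r}}\Big)\Big\}=CL^{4k}V_r(s,t).$$
The rounding in step 3 is unbiased and adds at most $k^2mU^{-8}\le k^2V_r(s,t)$. $\square$

The lower bounds rest on two lemmas. Entropy $H$ and mutual information $\mathrm I$ are measured in bits.

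**Lemma 1.** *Let $\mathbf a,\mathbf b\in\{\pm1\}^q$ and $W$ be random. If $H(\mathbf a\mid W)$ and $H(\mathbf b\mid W)$ are both at least $(1-2^{-13})q$, then*
$$E\,\mathrm{tr}\{\mathrm{Cov}(\mathbf a\mid W)\,\mathrm{Cov}(\mathbf b\mid W)\}\ge q/64 .$$

**Proof of Lemma 1.** By Markov's inequality, with probability at least $1/2$ both conditional laws have entropy at least $(1-2^{-11})q$. Fix such a value of $W$.

We use Marton's (1996) inequality. It states that a law on $\{\pm1\}^q$ at divergence $\mathrm{KL}$ nats from the uniform law can be coupled to the uniform law with expected Hamming distance at most $\sqrt{q\,\mathrm{KL}/2}$. Hence there is a uniform $\mathbf a^0$ with $E\|\mathbf a-\mathbf a^0\|^2\le q/16$.

Let $d$ be the number of eigenvalues of $\mathrm{Cov}(\mathbf a\mid W)$ below $1/4$. Center both vectors and project them on the corresponding eigenspace. The triangle inequality in $L^2$ gives $\sqrt d\le\sqrt d/2+\sqrt q/4$, so $d\le q/4$. Thus $\mathrm{Cov}(\mathbf a\mid W)\succeq\Gamma_a/4$ for an orthogonal projection $\Gamma_a$ of rank at least $3q/4$. The same holds for $\mathbf b$. Since $\mathrm{tr}(\Gamma_a\Gamma_b)\ge q/2$, the trace in the lemma is at least $q/32$ on this event. $\square$

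Divide the machines into groups $\mathcal A$ and $\mathcal B$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Both sizes are at least $m/3$. Let $q\le S$ be powers of two.

A *dense* vector is uniform on $\{\pm1\}^S$. To draw a *sparse* vector, cut $\{1,\dots,S\}$ into $q$ consecutive equal blocks. Choose independently a uniform position $u_i$ and a uniform sign $\sigma_i$ in each block, and set the other entries to zero.

Independently for each feature $j$, give machine $l$ a vector $f_{lj}$ according to one of three experiments.

- (a) The vectors in $\mathcal A$ are independent and sparse. The machines in $\mathcal B$ share one independent dense vector.
- (b) The vectors in $\mathcal A$ are independent and dense. The machines in $\mathcal B$ share one independent sparse vector.
- (c) All vectors are independent and dense. Here we set $q=S$.

Let $\xi_j$ be the inner product of the average vector in $\mathcal A$ with the average vector in $\mathcal B$. Then $E\xi_j^2=q/|\mathcal A|$ in (a) and (b), and $E\xi_j^2=S/(|\mathcal A||\mathcal B|)$ in (c). Conditioning on the vectors in $\mathcal B$ and on all positions makes $\xi_j$ a Rademacher sum. The fourth-moment bound for such sums, used twice in (c), gives
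$$E\xi_j^4\le9(E\xi_j^2)^2.\tag{A.3}$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Assume $q\ge C_0K$ and $S\ge C_0D$ in (a); $q\ge C_0D$ and $S\ge C_0K$ in (b); or $S\ge C_0K$ in (c). Then every protocol with budget $(K,D)$ satisfies*
$$\frac1p\sum_jE(\tilde\xi_j-\xi_j)^2\ge\frac{E\xi_1^2}{128}.$$

**Proof of Lemma 2.** In (a) and (b), merge the server and group $\mathcal B$ into one party, called the hub. In (c), the hub is the server alone. Let $Z$ consist of the hub's vectors and private coins. For a machine $l$ outside the hub, let $f_l=(f_{lj})_j$, and let $\Pi_l$ be the transcript on its link together with the public coins. Let $\Pi$ collect these transcripts. The output is a function of $(Z,\Pi)$.

*Information on a link.* The parties have independent inputs. The probability of a transcript is a product over its bits, and each factor involves only the sender's input and the bits that the sender has seen. Consequently, given $(Z,\Pi)$, the $f_l$ are independent, and the law of $f_l$ depends only on $\Pi_l$.

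The same factorization applies to every initial part of $\Pi_l$. Given the earlier bits, a bit from the hub is independent of $f_l$, and a bit from machine $l$ is independent of $Z$. By the chain rule, $\mathrm I(f_l;\Pi_l)$ is at most the expected upload on link $l$, and $\mathrm I(Z;\Pi_l)$ is at most the expected download. Because features are independent, these bounds also hold for the sum over $j$ of the information about the individual vectors.

*Experiments (a) and (b).* By Markov's inequality, at least half of the pairs $(l,j)\in\mathcal A\times\{1,\dots,p\}$ have both of the following properties: $\Pi_l$ carries at most $12K$ bits about $f_{lj}$, and at most $12D$ bits about the hub's $j$th vector. Fix such a pair. Denote its sparse vector by $(u,\sigma)$ and its dense vector by $\mathbf d$. With $\epsilon=12/C_0$, in either experiment
$$\mathrm I(u,\sigma;\Pi_l)\le\epsilon q,\qquad \mathrm I(\mathbf d;\Pi_l)\le\epsilon S .$$
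Put $W=(\Pi_l,u)$. The first inequality gives $H(\sigma\mid W)\ge(1-\epsilon)q$.

To treat $\mathbf d_u=(d_{u_1},\dots,d_{u_q})$, define
$$\rho_i(\pi)=1-H(d_i\mid d_1,\dots,d_{i-1},\Pi_l=\pi)\in[0,1].$$
Then $E\sum_{i\le S}\rho_i(\Pi_l)=\mathrm I(\mathbf d;\Pi_l)$. Given $\Pi_l$, the positions are independent of $\mathbf d$. The chain rule, and the fact that conditioning reduces entropy, yield
$$q-H(\mathbf d_u\mid W)\le\sum_{i\le q}E\rho_{u_i}(\Pi_l).$$
Replace the conditional law of each $u_i$ by the uniform law on its block. By the Pinsker and Cauchy–Schwarz inequalities, the right side is at most
$$\frac qS\,\mathrm I(\mathbf d;\Pi_l)+\sqrt{q\,\mathrm I(u;\Pi_l)}\le(\epsilon+\sqrt\epsilon)\,q .$$
For large $C_0$, Lemma 1 therefore applies to $\sigma$ and $\mathbf d_u$.

Now condition on $Z$, $\Pi$ and all positions for feature $j$. Then $|\mathcal A|\xi_j$ is a sum of independent terms $\langle\sigma,\mathbf d_u\rangle$, one for each $l\in\mathcal A$. Of $\sigma$ and $\mathbf d_u$, let $\mathbf a$ be the one whose signs belong to machine $l$, and let $\mathbf b$ be the other. The conditional variance of the $l$th term is $\mathbf b^T\mathrm{Cov}(\mathbf a\mid W)\mathbf b$. For the chosen pairs, its expectation is
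$$E\,\mathrm{tr}\{\mathrm{Cov}(\mathbf a\mid W)E(\mathbf b\mathbf b^T\mid W)\}\ge q/64 .$$
The mean squared error is at least the expected conditional variance. Summing over the chosen pairs proves the claim.

*Experiment (c).* Let $W=(Z,\Pi)$, so that $\mathrm I(f_{lj};W)=\mathrm I(f_{lj};\Pi_l)$. In each group, this is at most $12K$ for at least three quarters of the pairs $(l,j)$. Hence Lemma 1 applies to $f_{lj}$ and $f_{l'j}$ for at least half of the triples $(l,l',j)$ with $l\in\mathcal A$ and $l'\in\mathcal B$.

Given $W$, the vectors are independent. The inner products of centered vectors are then orthogonal to one another and to all linear terms. Therefore
$$\mathrm{Var}(\xi_j\mid W)\ge\frac1{|\mathcal A|^2|\mathcal B|^2}\sum_{l\in\mathcal A,\,l'\in\mathcal B}\mathrm{tr}\{\mathrm{Cov}(f_{lj}\mid W)\,\mathrm{Cov}(f_{l'j}\mid W)\}.$$
Taking expectations and averaging over $j$ completes the proof. $\square$

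**Proof of Theorem 1.** *Upper bound.* Changing one row changes $\hat\theta_j$ by $O(1/N)$. Tuples with a repeated index form a fraction $O(1/N)$ of all tuples, so the bias of $\hat\theta_j$ is $O(1/N)$. Thus $E(\hat\theta_j-\theta_j)^2\le C/N$.

Apply Proposition 2 with $s=\min\{U,\lfloor K/(CL^3)\rfloor\}$ and $t=\min\{U,\lfloor D/(CL^3)\rfloor\}$. Then
$$V_r(s,t)\le CL^{15}V_r(K,D)+CU^{-2}.$$
Since $L^{4k}U^{-2}\le C/N$, the upper bound follows.

*Encoding vectors as distributions.* Cut the interval $I$ of C2 into $S$ cells with left endpoints $x_i$, and let $w=|I|/(4S)$. For $f\in\{0,\pm1\}^S$, define two laws that give equal mass to each nonzero entry of $f$:

- $A(f)$ puts the mass of entry $i$ at $x_i+2w$ if $f_i=1$, and at $x_i$ if $f_i=-1$.
- $B(f)$ puts it at $x_i+3w$ if $f_i=1$, and at $x_i+w$ if $f_i=-1$.

For a fixed $j$, let $\bar A^\pm$ be the average of $A(\pm f_{lj})$ over $\mathcal A$. Let $\bar B^\pm$ be the average of $B(\pm f_{lj})$ over $\mathcal B$.

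Consider the integral of $\kappa_r(x-x')$ against the product of $\delta_{x_i+2w}-\delta_{x_i}$ and $\delta_{x_{i'}+3w}-\delta_{x_{i'}+w}$. For $i\ne i'$ it vanishes, since $\kappa_r(x-x')$ is then constant or additive. For $i=i'$ it equals $-2w^{r-1}$. Hence
$$\zeta_j:=\iint\kappa_r(x-x')\,d(\bar A^+-\bar A^-)(x)\,d(\bar B^+-\bar B^-)(x')=-\frac{2w^{r-1}}{qS}\,\xi_j.\tag{A.4}$$
It follows that $E\zeta_j^2\asymp1/(mqS^{2r})$ in (a) and (b), and $E\zeta_j^2\asymp1/(m^2S^{2r+1})$ in (c).

*Choice of experiment.* Let $n_0$ be a constant, and suppose that $V_r(K,D)\ge1/N$.

- If the second term of $V_r$ is the larger, use (c) with $S\asymp K$.
- Otherwise, if $K\le\bar D$, use (a) with $q\asymp K$ and $S\asymp\bar D$.
- In the remaining case, use (b) with $q\asymp\bar D$ and $S\asymp K$.

Choose the implied constants so that Lemma 2 applies to the budget $(n_0K,n_0D)$. Then
$$E\zeta_j^2\asymp V_r(K,D).\tag{A.5}$$
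Moreover $S\le C\sqrt N$, so all support points lie in $\mathbb G$ when $N\ge N_0$.

*Reduction.* Fix $\alpha_1,\alpha_2\in[0,1/3]$ and signs $\epsilon_1,\epsilon_2$. A machine $l\in\mathcal A$ generates each of its rows with private coins. With probability $\alpha_1m/|\mathcal A|$, it sets $Y=y$ and draws the $X_j$ independently from $A(\epsilon_1f_{lj})$. Otherwise it draws $(X_1,Y)$ from $Q$ and sets every feature equal to $X_1$. Machines in $\mathcal B$ do the same with $\alpha_2m/|\mathcal B|$, $y'$ and $B(\epsilon_2f_{lj})$. The pooled law is
$$\bar F_j=Q+\alpha_1(\bar A^{\epsilon_1}\otimes\delta_y-Q)+\alpha_2(\bar B^{\epsilon_2}\otimes\delta_{y'}-Q).$$
So $\theta_j$ is a polynomial of degree at most $k$ in each of $\alpha_1,\alpha_2$. Its $\alpha_1\alpha_2$ coefficient is
$$k(k-1)\,h(\bar A^{\epsilon_1}\otimes\delta_y-Q,\ \bar B^{\epsilon_2}\otimes\delta_{y'}-Q,\ Q,\dots,Q).$$
This coefficient is a fixed linear combination of the values of $\theta_j$ on a grid of $(k+1)^2$ pairs $(\alpha_1,\alpha_2)$. Multiply it by $\epsilon_1\epsilon_2$ and sum over the signs. By C2, the result is $k(k-1)c_1\zeta_j$.

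Thus $n_0=4(k+1)^2$ runs of any protocol estimate the $\zeta_j$ with average squared error at most $C$ times the risk of that protocol. Lemma 2 and (A.5) give $\mathcal R(K,D)\ge cV_r(K,D)$ whenever $V_r(K,D)\ge1/N$.

*The term $1/N$.* The same identity with $S=1$ shows that $\theta$ is not constant on the laws supported on a fixed finite dyadic set. So $\theta\{(1-\alpha)Q_0+\alpha Q_1\}$ has a nonzero derivative at some $\alpha_0\in(0,1)$, for fixed laws $Q_0,Q_1$. Give all segments this mixture law, with all features equal. Le Cam's two-point bound at $\alpha_0$ and $\alpha_0+cN^{-1/2}$ yields $\mathcal R(K,D)\ge c/N$. $\square$

**Proof of Theorem 2.** Condition on the data. By Proposition 2 and Chebyshev's inequality, each run is within $CL^{2k}V_r(s,t)^{1/2}$ of the centralized component with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-R/8}\le\delta/(2pJ)$.

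By McDiarmid's inequality and the $O(1/N)$ bias, all centralized components are within $C\{\log(p/\delta)/N\}^{1/2}$ of their targets with probability at least $1-\delta/2$. A union bound and the Lipschitz property give $\max_j|\tilde\omega_j-\omega_j|<\gamma/2$ with probability at least $1-\delta$. Both inclusions follow. $\square$

**Proof of Theorem 3.** Suppose that $\gamma^2<cV_1(K,D)$ for a sufficiently small $c$. Then $V_1\ge1/N$, so the construction in (A.4) and (A.5) is available, with $r=1$ and $|I|=1/8$.

Give all rows in $\mathcal A$ the response $1$ and all rows in $\mathcal B$ the response $0$. Then $\tau_j$ equals $2|\mathcal A||\mathcal B|/m^2\ge4/9$ times the mean of $\mathrm{sgn}(X-X')$, where $X$ comes from group $\mathcal A$ and $X'$ from group $\mathcal B$.

Take five disjoint dyadic intervals of length $1/8$. Each machine gives each interval mass $1/5$, so the contributions from different intervals cancel. Within the intervals the two groups use the following laws.

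- In the first two, they use $(\bar A^+,\bar B^+)$ and $(\bar A^-,\bar B^-)$.
- In the next two, they use the mirror images of $(\bar A^+,\bar B^-)$ and $(\bar A^-,\bar B^+)$.
- In the fifth, $\mathcal B$ uses the midpoint and $\mathcal A$ uses a mixture of one point on each side of it.

Each machine can generate its share from its own vectors. The first four intervals together contribute a fixed multiple of $\zeta_j$. Replacing $\bar A^\pm$ by $\{(1\pm\eta)\bar A^++(1\mp\eta)\bar A^-\}/2$ multiplies this contribution by any chosen $\eta\in[0,1]$. The fifth interval adds a chosen constant. We can therefore arrange that
$$\tau_j=T_j+\beta,$$
where $T_j$ is a multiple of $\eta\zeta_j$ and $\beta\in[-1/60,1/60]$ is arbitrary.

Let $M=100$. Run the protocol for each $\beta=i\gamma$ with $|i|\le M^2$. These shifts are admissible for small $c$, because $V_1\le2$. Repeat each run with fresh samples and take majority votes. An absolute number $n_0$ of runs ensures that, for each $j$, all prescribed decisions are correct with probability at least $1-M^{-4}$. Choose $q$ and $S$ for this $n_0$. By (A.5), for small $c$ we may then choose $\eta$ so that $ET_j^2=M^2\gamma^2$.

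Set $\tilde T_j=-i\gamma$ for some $i$ at which feature $j$ is discarded, and $\tilde T_j=0$ if there is no such $i$. There are three cases.

- If $|T_j|\le M^2\gamma$ and the decisions are correct, such an $i$ exists and $|\tilde T_j-T_j|\le2\gamma$.
- If $|T_j|\le M^2\gamma$ and a decision is wrong, the error is at most $2M^2\gamma$. This case contributes at most $4\gamma^2$ to the mean squared error.
- If $|T_j|>M^2\gamma$, the error is at most $2|T_j|$. By (A.3), this case contributes at most $4ET_j^4/(M^4\gamma^2)\le36\gamma^2$.

Hence $E(\tilde T_j-T_j)^2\le44\gamma^2$ for every $j$. Lemma 2 requires the average of these errors to be at least $M^2\gamma^2/128>78\gamma^2$, a contradiction. $\square$

## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

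Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica* 13.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.

Chen, S. X. and Peng, L. (2021). Distributed statistical inference for massive data. *Ann. Statist.* 49.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. and Wigderson, A. (2025). The communication complexity of distributed estimation. Preprint.

Huang, Z., Wang, L., Yi, K. and Liu, Y. (2011). Sampling based algorithms for quantile computation in sensor networks. *Proc. SIGMOD*.

Huang, Z. and Yi, K. (2017). The communication complexity of distributed ε-approximations. *SIAM J. Comput.* 46.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.* 40.

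Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.* 107.

Li, X., Li, R., Xia, Z. and Xu, C. (2020). Distributed feature screening via componentwise debiasing. *J. Mach. Learn. Res.* 21. arXiv:1903.03810.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.

Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *J. Comput. System Sci.* 57.

Qin, Q., Li, E., Li, X., Sun, Y., Wang, W. and Xu, C. (2025). Label-shift robust federated feature screening for high-dimensional classification. arXiv:2506.00379.

Vogel, R., Bellet, A., Clémençon, S., Jelassi, O. and Papa, G. (2019). Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

Zhu, L.-P., Li, L., Li, R. and Zhu, L.-X. (2011). Model-free feature screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* 106.
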